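# The Minimax Regret of Single Index Bandits for Every Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single index bandit, each round offers $K$ random arms in $\mathbb R^d$, and the mean reward is an unknown Lipschitz function of an unknown projection. Dey, Bhore and Ghosh proved regret $\tilde O(d^2T^{2/3})$ and showed that the exponent of $T$ is optimal. In their model we determine the minimax regret jointly in $d$, $K$ and $T$, up to logarithmic factors, for every $K\ge2$ and $T\ge d^9$. The rate has five regimes. It is $T^{2/3}$, with no polynomial dependence on $d$ or $K$, up to $K=T^{1/3}/d$. It then rises to a plateau at $d^{1/3}T^{2/3}$, and later to a final plateau at $(dT)^{2/3}$. The results are statistical: our two new algorithms do not run in polynomial time.

## 1 Introduction

A single index bandit is a generalized linear bandit whose link is unknown. Kang et al. [12] introduced the model and obtained regret $\tilde O(T^{3/4})$ for non-monotone links. Dey, Bhore and Ghosh [8] improved this to $\tilde O(d^2T^{2/3})$ by estimating the index with Stein's identity and then running UCB over bins. Their lower bound $\Omega(T^{2/3})$ uses $d=1$ and $K\asymp T^{1/3}\log T$.

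The best later bound that we know is due to Liu, Kang and Lee [14]. They fix $K$ and assume bounded contexts and a bounded score covariance matrix. For vectors, their theorem gives $\tilde O(d^{1/3}T^{2/3})$ when the coordinates are independent and $\tilde O((dT)^{2/3})$ in general. They also prove $\Omega(T^{2/3})$ for fixed $K\ge3$. A generic alternative is EXP4 [4] on a discretization of the model, which gives $\tilde O(K^{1/3}T^{2/3}+\sqrt{KdT})$. These results leave open the following question.

> *How does the optimal regret depend on the dimension and on the number of arms?*

For $T\ge d^9$, the answer is

$$
\mathcal R(d,K,T)=\begin{cases}
T^{2/3}, & K\le T^{1/3}/d,\\
\sqrt{KdT}, & T^{1/3}/d\le K\le (T/d)^{1/3},\\
d^{1/3}T^{2/3}, & (T/d)^{1/3}\le K\le T/d^4,\\
K^{1/6}d\sqrt T, & T/d^4\le K\le T/d^2,\\
(dT)^{2/3}, & K\ge T/d^2.
\end{cases}\tag{1}
$$

### 1.1 Summary of contributions

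*Improved regret.* Theorem 1 attains $\tilde O(\mathcal R)$ with high probability. This improves the bound of [8] by a factor between $d^{4/3}$ and $d^2$. The last line of (1) needs only a retuning of their algorithm, and the first line follows from EXP4 when $K$ is bounded. For the rest we give two new algorithms. Neither needs independent coordinates.

*Matching lower bound.* Theorem 2 shows that every line of (1) is optimal. To our knowledge, these are the first lower bounds in this model that exceed $T^{2/3}$ by a power of $d$ at large horizons.

#### 1.1.1 Novelty and Technical Challenges

Within the regret budget, Stein's estimator locates the index only at a resolution coarser than the bins we need. The remaining uncertainty must be handled during play.

With few arms, we use a trade-off: a dense part of the index line offers many arms, but few of its bins can matter. We run one learner for each density level and combine the learners through a common price.

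With many arms, the difficulty comes from arms near sharp edges of the context density. We study these arms closely in a random selection of cells and transfer what we learn to the other cells. Halving the width of an edge multiplies the number of relevant bits of the parameter by four. It also divides the mass that the edge can carry by four, so all widths cost the same.

For the lower bound, we hide an oscillation in one of many classes of arms. Even detecting it requires learning many bits of the parameter.

### 1.2 Notation

Write $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides model constants and powers of $\log(2dTK/\delta)$. Put $\lambda=C_0\log(2dTK/\delta)$ and $\zeta=e^{-\lambda}$.

A quantity is *negligible* if it is at most $\zeta(\lambda TK)^{O(1)}$. An event holds *whp* if its complement has negligible probability. The constant $C_0$ is large enough that all failure probabilities in the upper bound sum to at most $\delta$.

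## 2 Setup and Preliminaries

In round $t$ the learner sees fresh i.i.d. arms $x_{t,1},\dots,x_{t,K}\sim\mathcal D$. It picks one, $x_t$, and observes

$$y_t=r(x_t)+\eta_t,\qquad r(x)=f(x^\top\theta_*),\qquad \|\theta_*\|_1=1.$$

The regret is $R_T=\sum_t(r_t^*-r(x_t))$, where $r_t^*=\max_a r(x_{t,a})$. We use the assumptions of [8].

**Assumption 1 (Noise).** Given everything that precedes the reward in round $t$, the noise $\eta_t$ is $\sigma$-sub-Gaussian.

**Assumption 2 (Contexts).** $\mathcal D$ has a known, positive, continuously differentiable density $p$. Each coordinate is $\kappa$-sub-Gaussian. The score $S=-\nabla\log p$ satisfies $\mathbb E S_j(X)^2\le M$ for all $j$.

**Assumption 3 (Link).** $f$ is continuously differentiable, with $|f|\le L_f$ and $|f'|\le L_{f'}$. The signal $\mu^*=\mathbb Ef'(X^\top\theta_*)$ is at least a known $\mu>0$ with $1/\mu=\tilde O(1)$.

In [8] the bounds on $f$ are stated on a logarithmic window that contains all observed indices with high probability. Since $\mu^*$ depends on the tails of $f$, that formulation needs a convention: we extend $f$ boundedly outside the window and compute $\mu^*$ for the extension. After rescaling rewards, we take $\sigma=L_f=L_{f'}=1$ in the upper bound.

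Throughout, set

$$R=\mathcal R(d,K,T),\qquad \varepsilon=R/T,\qquad \Delta=d/\sqrt R.$$

Since $T^{2/3}\le R\le(dT)^{2/3}$ and $T\ge d^6$, we have $\varepsilon\le\Delta\le1/d$. Let $W=2+2\kappa\sqrt\lambda$ and $\mathbb B=[-W,W]^d$, so that $\mathcal D(\mathbb B^c)\le\zeta$.

### 2.1 Stein's Identity and Parameter Estimation

The first lemma is the estimate of [12, 8].

**Lemma 1.** From $\tilde O(R)$ uniformly random pulls one can compute $\hat\theta$ with $\|\hat\theta\|_1=1$ such that, whp,
$$\theta_*\in\Theta:=\{\theta:\|\theta-\hat\theta\|_1\le\Delta/W\}.$$

*Cell* $c$ is the set $\{x\in\mathbb B:\hat\theta^\top x\in[c\Delta,(c+1)\Delta)\}$. At most $4W/\Delta$ cells are nonempty. On cell $c$, every $\theta\in\Theta$ has $\theta^\top x\in[(c-1)\Delta,(c+2)\Delta]$.

Let $w_i=2^{-i}\Delta$. Call $\theta$ and $\phi$ *$i$-close* if $\mathcal D\{x\in\mathbb B:|(\theta-\phi)^\top x|>w_i\}\le2\zeta$.

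**Lemma 2.** There are sets $\Theta_i\subset\Theta$ with $\log|\Theta_i|=\tilde O(4^i)$ such that every $\theta\in\Theta$ is $i$-close to a member of $\Theta_i$. One may take $\Theta_0=\{\hat\theta\}$.

### 2.2 Smoothness of the Context Density

Choose $j$ maximizing $|\hat\theta_j|$ and put $\mathbf e=e_j/|\hat\theta_j|$. Then $\|\mathbf e\|\le d$, and $|\theta^\top\mathbf e|\in[1/2,3/2]$ for all $\theta\in\Theta$. Call $x$ *$w$-smooth* if $p(x+s\mathbf e)\ge p(x)/4$ for all $|s|\le8w$.

**Lemma 3.**

(a) The points that are not $w$-smooth have mass at most $256Md^2w^2$.

(b) Let $X'\sim\mathcal D$ and $X=X'+s\mathbf e$, with $s$ uniform on $[-8w,8w]$. The law of $X$, restricted to the event that $X'$ is $w$-smooth, is at most $4\mathcal D$.

(c) For $\theta\in\Theta$, the conditional density of $\theta^\top X$ given $X'$ is at least $1/(24w)$ within distance $4w$ of $\theta^\top X'$.

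## 3 Algorithm

### 3.1 Overview

**Phase 1 (Parameter Estimation).** Compute $\hat\theta$ as in Lemma 1.

**Phase 2.** Run one of three routines.

- If $K\le(T/d)^{1/3}$, run Market.
- If $(T/d)^{1/3}<K<T/d^2$, run Audit.
- If $K\ge T/d^2$, run UCB over the available cells, as in [8].

The learner may compute expectations under the known law $\mathcal D$. If a choice required below does not exist, it plays arbitrarily from then on. It stops after round $T$.

### 3.2 The Market Routine

**Strata.** Let $C_c$ be the set of $\Delta$-smooth points of cell $c$. For $j\ge1$, stratum $j$ is the union of the sets $C_c$ with
$$2^{j-1}<K\mathcal D(C_c)/\Delta\le2^j.$$
Stratum $0$ is the rest of $\mathbb R^d$. There are $\tilde O(1)$ nonempty strata. Let $u_j$ be the expected number of arms per round in stratum $j$.

**Experts.** Cover $[-W,W]$ by $N=O(W/\varepsilon)$ disjoint bins of length $\varepsilon$. Put $m_0=N$ and $m_j=1+\lfloor192\lambda/(2^j\varepsilon)\rfloor$ for $j\ge1$. An expert $E\in\mathcal E_j$ consists of:

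- a vector $\theta$ from a minimal $(\varepsilon/W)$-net, in $\ell_1$, of the unit $\ell_1$ ball;
- a table of at most $m_j$ bins, with values in $\varepsilon\mathbb Z\cap[-1,1]$.

Thus $\log|\mathcal E_j|=\tilde O(d+m_j)$.

The expert rates $x$ by the largest value of a listed bin within distance $\varepsilon$ of $\theta^\top x$, or by $-1$ if there is none. It selects the highest-rated arm in stratum $j$, with rating $s_E$. At price $v$, its demand $\pi_E(a;v)$ is $\min\{1,(s_E-v)_+/\varepsilon\}$ for that arm and zero for all others. If the stratum has no arm, it demands nothing.

**A round.** All expert weights start at $1$. For an arm $a$ in stratum $j$, let $P(a;v)$ be the weighted average demand of $\mathcal E_j$.

1. Find $v_t\in[-2,1]$ with $\sum_aP(a;v_t)=1$. It exists because the sum is continuous, is at least $1$ at $-2$, and vanishes at $1$.
2. Play $a_t\sim P(\cdot\,;v_t)$.
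3. With demands evaluated at $v_t$, multiply the weight of each $E\in\mathcal E_j$ by $\exp\big(U_E(y_t-v_t)+C_1\alpha_j^2b_E\big)$, where

$$U_E=\frac{\alpha_j\pi_E(a_t)}{P(a_t)+\alpha_j},\qquad b_E=\sum_a\frac{\pi_E(a)}{P(a)+\alpha_j},\qquad \alpha_j^2=\min\Big\{1,\frac{\log|\mathcal E_j|+\lambda}{Tu_j+\lambda}\Big\}.$$

Here $C_1$ is a large absolute constant.

### 3.3 The Audit Routine

Put $k=\Delta^2/\varepsilon^2$ and $H=R\varepsilon$. In this range $R=\max\{d^{1/3}T^{2/3},K^{1/6}d\sqrt T\}$, so

$$k\le H\varepsilon,\qquad Kd^2\Delta^2k\le H.\tag{2}$$

Let $J$ be the first index with $w_J\le\varepsilon/1000$, and put $h=w_J$. The *level* of $x\in\mathbb B$ is the smallest $i<J$ for which $x$ is $w_i$-smooth, or $J$ if there is none.

**Items.** An item is a pair $(x,x')$ of an arm $x$ and an *anchor* $x'\in\mathbb B$. Playing an item means playing its arm. Each arm $x\in\mathbb B$ yields the *plain* item $(x,x)$.

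To define a second kind of item, let $\Gamma$ be the following measure on pairs. Draw $x'$ from $\mathcal D$ restricted to $\mathbb B$. If its level is $i<J$, shift it as in Lemma 3(b), with $w=w_i$, to obtain $x$. If its level is $J$, take $x=x'$.

The $x$-marginal of $\Gamma$ is at most $4(J+1)\mathcal D$. By disintegration, the learner can therefore attach to each arm, independently, at most one *shifted* item, with sub-probability law $\Gamma/(4(J+1))$. Every item also receives an independent uniform mark in $[0,1]$. For a set $B$ of items, $u(B)$ denotes its expected number of items per round.

**Units.** Unit $(i,c)$ consists of the items whose anchor has level $i$ and lies in cell $c$. Its model class is
$$\mathcal G_c=\{x\mapsto F(\theta^\top x):\theta\in\Theta_J,\ F\in\mathcal F_c\}.$$
Here $\mathcal F_c$ is a minimal set of $1$-Lipschitz maps $\mathbb R\to[-1,1]$ that approximates every such map within $h$ on $[(c-13)\Delta,(c+14)\Delta]$. Each model retains its parameter $\theta$ as a label. Since $\log|\mathcal F_c|=\tilde O(\Delta/h)$ and $4^J=O(k)$, we have $\log|\mathcal G_c|=\tilde O(k)$.

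**Epochs.** The routine keeps a randomized *rule* that maps an arm set to an arm $\pi$ and a price $v\in[-1,1]$. Initially $\pi$ is the first arm and $v=0$. There is one epoch for each $\gamma=1,\frac12,\frac14,\dots$ with $\gamma\ge\varepsilon$. The rule is fixed within an epoch. After the last epoch, the learner follows the final rule.

**Subroutine Fit.** The input is a list of disjoint groups $B$ of items, each inside one unit, with weights $\omega_B\in(0,1]$. Define the *load* $L=\sum_B\omega_Bu(B)$, and put
$$q_B=\frac{\varepsilon\omega_B}{2L+2\lambda},\qquad n=\lceil R/\gamma\rceil.$$
Start with $\mathcal V_B=\mathcal G_c$. For $\rho=1,\frac12,\dots,\gamma$, run a stage of $n$ rounds.

1. An item of $B$ is *alive* if $v-\hat g_{B,\rho'}(x)\le\rho'$ for all earlier stages $\rho'$. In each round, query (play) at most one item, choosing each alive item of $B$ with probability $q_B/\rho$. If no item is chosen, play $\pi$. Make no query if the weights of the round's items sum to more than $2L+2\lambda$.
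2. Put $\tau=\rho/500$ and $D=\log|\mathcal G_c|+\lambda$. For an observation $(x,y)$, define
$$Z(g,g')=\mathbf 1\{|g-g'|\ge4\tau\}\big[\operatorname{sgn}(g-g')(g-y)-2\tau\big],$$
with $g,g'$ evaluated at $x$. Delete $g$ from $\mathcal V_B$ if $\tau\sum Z(g,g')>D$ for some $g'\in\mathcal G_c$. The sum is over this stage's queries in $B$.
3. Choose any $\hat g_{B,\rho}\in\mathcal V_B$.

**An epoch** has three steps.

*Step 1 (audit).* For each unit with $i\ge1$, draw an independent uniform $U_{i,c}\in(0,1)$ and set
$$\omega_{i,c}=\min\{1,\ 4^ik/(HU_{i,c})\}.$$
Redraw all of them until the load is at most twice its mean. Run Fit on these units. Choose $\phi_i\in\Theta_i$ such that, for every $c$, the set $\mathcal V_{i,c}$ contains a model whose parameter is $i$-close to $\phi_i$. Put $\phi_0=\hat\theta$.

*Step 2 (estimate).* Split unit $(i,c)$ into *pieces* according to the interval $[bw_i,(b+1)w_i)$ that contains $\phi_i^\top x'$. For a piece whose anchors have $\mathcal D$-mass $\mathsf m>0$, put
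$$\nu'=\frac{K\mathsf mh}{48(J+1)w_i}.$$
Its *block* $B$ consists of its items with mark at most $\min\{1,\lambda/\nu'\}$. Put $\nu_B=\min\{\nu',\lambda\}$. Run Fit on the blocks with weights $\omega_B=h/(h+\nu_B)$. Let $\hat g$ equal a surviving model on each block.

*Step 3 (select).* A union $A$ of blocks is *admissible* if $\sum_{B\subset A}\nu_B\le2\lambda$. Choose an admissible $A$ that maximizes $\mathbb E\max_{\text{items in }A}\hat g$, where an empty maximum is $-1$. The new rule plays a maximizing item of $A$ and uses the maximum as its price. If $A$ has no item, it plays any arm.

## 4 Regret Analysis

**Theorem 1 (Main Regret Bound).** Suppose Assumptions 1–3 hold, $K\ge2$ and $T\ge d^9$. With probability at least $1-\delta$, the algorithm satisfies
$$R_T=\tilde O\big(\mathcal R(d,K,T)\big).$$
Taking $\delta=1/T$ gives the same bound in expectation.

**Remark (shorter horizons).** Only Market uses $T\ge d^9$. The bound of [8] is nontrivial only when $T\ge d^6$. In that whole range, Audit and UCB give, for every $K$,
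$$R_T=\tilde O\big(\min\{d^{1/3}T^{2/3}+K^{1/6}d\sqrt T,\ (dT)^{2/3}\}\big).$$

### 4.1 Proof Sketch

In Market, stratum $j$ has about $2^j$ arms per round and about $2^{-j}/\varepsilon$ relevant bins. Its regret depends on the product of these two numbers, plus a term $Kd$ for the parameter. The price cancels when the guarantees of the strata are added.

In Audit, a surviving $\phi_i$ need not be close to $\theta_*$. The random weights ensure that nearby parameters explain the rewards with small total error, although these parameters may vary between cells. This is enough to show that a near-optimal arm lies in an admissible set, and Step 2 estimates rewards accurately on every admissible set. Appendix C gives the proof.

## 5 Minimax Lower Bound

**Theorem 2 (Minimax Lower Bound).** There is an absolute constant $C$ such that the following holds. Let $K\ge2$ and $T\ge\max\{d^9,C,\log^C(TK)\}$. Every policy has an instance satisfying Assumptions 1–3 on which
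$$\mathbb ER_T\ge\mathcal R(d,K,T)/\log^C(TK).$$
The instance has standard Gaussian noise, $\mu^*\ge1/10$, and $\kappa,M,L_f,L_{f'}\le C$. The policy may know $\mathcal D$.

### 5.1 Proof Sketch

**Step 1: The hard family.** Some arms carry the Stein signal and have low reward. The others fall into $m$ classes, one of which carries an oscillation of height $h$. Its phase depends on $k$ hidden signs. The coordinates of an arm are dependent, as the assumptions allow.

**Step 2: Removing the signal arms.** All affordable observations of signal arms can be simulated from one noisy observation of the hidden parameters.

**Step 3: Testing a class.** The oscillation has many vanishing moments, so its posterior mean is tiny until the signs are largely known. Testing one class therefore takes about $k/h^2$ pulls. We choose the parameters so that the learner cannot test most classes. Appendix D gives the proof.

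## 6 Conclusion and Open Problems

Equation (1) is the minimax rate in the model of [8] for $T\ge d^9$, up to logarithmic factors. We leave open the complete rate at shorter horizons, the rate when the density is unknown, and the best rate attainable in polynomial time for each $K$.

## Appendix A. Other Related Work

**Index models.** The works [3, 9, 15] study a shared context with arm-specific reward functions. Here the arms are random and share one link.

**Bandit tools.** The two-phase design comes from [12, 8], and UCB with changing availability from [13]. Each learner in Market is EXP4 [4] with a bonus as in [5] and implicit exploration as in [16]. The price acts as a Lagrange multiplier, and auctions among hypotheses appear in [17]. Fit is a staged form of inverse-gap weighting [1, 11, 19], with robust pairwise tests in the tradition of [6].

**Other tools.** Lemma 2 is Maurey's argument [18]. Weights proportional to the inverse of a uniform variable are used in precision sampling [2]. Hiding a direction by matching moments is familiar from [10].

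## Appendix B. Proofs

**Proof of Lemma 1.** The function $rp$ and its partial derivatives are integrable. Integration by parts gives $\mathbb E[r(X)S(X)]=\mu^*\theta_*$. Under uniform pulls, $y_tS_j(x_t)$ thus has conditional mean $\mu^*\theta_{*,j}$ and conditional second moment at most $2M$.

Split $T_0$ observations into $O(\lambda)$ batches and take the coordinatewise median $\tilde\theta$ of the batch means. Chebyshev's inequality within batches and Azuma's inequality across batches give $\|\tilde\theta-\mu^*\theta_*\|_1=O(d\sqrt{M\lambda/T_0})$ whp. For $\hat\theta=\tilde\theta/\|\tilde\theta\|_1$ we have $\|\hat\theta-\theta_*\|_1\le2\|\tilde\theta-\mu^*\theta_*\|_1/\mu^*$. Hence $T_0=\tilde O(d^2/\Delta^2)=\tilde O(R)$ suffices. ∎

**Proof of Lemma 2.** The vector $\theta-\hat\theta$ is the mean of a random vector in $\{0\}\cup\{\pm(\Delta/W)e_j:j\in[d]\}$. Let $\phi-\hat\theta$ be the average of $q=\lceil2\lambda4^i\rceil$ independent copies. For each $x\in\mathbb B$, Hoeffding's inequality gives $\mathbb P(|(\theta-\phi)^\top x|>w_i)\le2\zeta$. By Fubini's theorem, some realization is $i$-close to $\theta$. There are at most $(2d+1)^q$ possible averages. ∎

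**Proof of Lemma 3.** If $x$ is not $w$-smooth, then
$$\tfrac12\sqrt{p(x)}\le\int_{-8w}^{8w}|\partial_{\mathbf e}\sqrt p\,(x+s\mathbf e)|\,ds.$$
Square, apply Cauchy–Schwarz, and integrate over $x$. The mass in (a) is at most $4(16w)^2\cdot\frac14\mathbb E(\mathbf e^\top S)^2\le256Md^2w^2$.

In (b), the density at $x$ is an average of $p(x-s\mathbf e)\mathbf 1\{x-s\mathbf e\text{ is }w\text{-smooth}\}$, and each term is at most $4p(x)$. In (c), $s\,\theta^\top\mathbf e$ is uniform on a centered interval of half-length between $4w$ and $12w$. ∎

## Appendix C. Proof of Theorem 1

Phase 1 costs $\tilde O(R)$. Condition on its outcome, with $\theta_*\in\Theta$. By Azuma's inequality, realized regret and summed conditional expected regret differ by $\tilde O(\sqrt T)$ whp. It suffices to bound either one.

### C.1 UCB

Here $\Delta=\varepsilon$, and mean rewards vary by at most $3\Delta$ within a cell. As in [8], whp a pull of a cell with $n\ge1$ earlier pulls has regret $O(\Delta+\sqrt{\lambda/n})$. Summing over the $\tilde O(1/\Delta)$ cells gives $\tilde O(T\Delta+\sqrt{T/\Delta})=\tilde O(R)$.

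### C.2 Market

Define the gains
$$G_{t,E}=\sum_a\pi_E(a)(r(x_{t,a})-v_t),\qquad \bar G_{t,j}=\sum_{a\in\text{stratum }j}P(a)(r(x_{t,a})-v_t).$$

**Lemma 4.** For each fixed $E\in\mathcal E_j$, whp $\sum_t(G_{t,E}-\bar G_{t,j})\le\tilde O(R)$.

*Proof.* Write $\alpha=\alpha_j$, and let $\mathbb E_t$ condition on the past and the current arms. We have $U_E\in[0,1]$, $|r-v_t|\le3$, and
$$\big|\mathbb E_t[U_E(r(x_t)-v_t)]-\alpha G_{t,E}\big|\le3\alpha^2b_E,\qquad \mathbb E_tU_E^2\le\alpha^2b_E.$$
For $|u|\le1$ and $|g|\le3$, we have $e^{ug+u^2/2}\le1+ug+O(u^2)$. Assumption 1 therefore gives
$$\mathbb E_te^{\pm U_E(y_t-v_t)}\le\exp(\pm\alpha G_{t,E}+C_1\alpha^2b_E).\tag{3}$$

By the minus sign in (3), $\exp(\alpha\sum_tG_{t,E})$ divided by the weight of $E$ is a supermartingale. So whp the final log-weight of $E$ is at least $\alpha\sum_tG_{t,E}-\lambda$.

Let $K_{t,j}$ count the arms in stratum $j$. The weighted average of $b_E$ is at most $K_{t,j}$, and $\alpha^2b_E\le1$. No weight changes when $K_{t,j}=0$. By the plus sign in (3), the total weight thus grows in conditional expectation by a factor at most $1+\alpha\bar G_{t,j}+O(\alpha^2K_{t,j})$. Markov's inequality shows that whp its final logarithm is at most
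$$\log|\mathcal E_j|+\alpha\sum_t\bar G_{t,j}+O\Big(\alpha^2\sum_tK_{t,j}\Big)+\lambda.$$

Also $\sum_tK_{t,j}\le2Tu_j+\lambda$ whp. Comparing the two bounds gives
$$\sum_t(G_{t,E}-\bar G_{t,j})\le\tilde O\Big(\sqrt{Tu_j(d+m_j)}+d+m_j\Big).$$
The last two terms are $\tilde O(R)$. It remains to show that $u_j(d+m_j)=\tilde O(R^2/T)$.

For $j\ge1$, we have $u_j\le\min\{K,4W2^j\}$. The product is $\tilde O(Kd+1/\varepsilon)$, which suffices because $R=\max\{T^{2/3},\sqrt{KdT}\}$.

For $j=0$, Lemma 3(a) gives $u_0=\tilde O(1+Kd^4/R)$. This adds a term $\tilde O(Kd^4T/R^2)$, so we need $Kd^4T^2\le R^4$. If $K\ge d^2$, this follows from $R^2\ge KdT$. If $K\le d^2$, it follows from $d^6\le T^{2/3}$. ∎

**Lemma 5.** There are fixed experts $E_j\in\mathcal E_j$ such that, whp, every round satisfies
$$\sum_jG_{t,E_j}\ge r_t^*-v_t-\tilde O(\varepsilon).$$

*Proof.* Give each bin a table value within $2\varepsilon$ of $f$ on that bin. The *rate* of a bin $I$ is $K\mathcal D(\theta_*^\top X\in I)$. Order the bins by decreasing value. Take the shortest initial segment of total rate at least $\lambda$, or all bins if there is none.

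Suppose $I$ contains the true index of a point of $C_c$, in stratum $j\ge1$. Then $I$ lies within $4\Delta$ of the true index of every point of $C_c$. By Lemma 3(b,c), its rate is at least
$$\frac{K\mathcal D(C_c)}4\cdot\frac{\varepsilon}{24\Delta}\ge\frac{2^j\varepsilon}{192}.$$
The segment without its last bin has rate below $\lambda$. Hence at most $m_j$ of its bins meet the indices of stratum $j$. Let $E_j$ list those bins and use the net point nearest to $\theta_*$. Let $E_0$ list the whole segment and use the same point.

On $\mathbb B$, ratings exceed true rewards by at most $4\varepsilon$. Thus $G_{t,E_j}\ge(s_{E_j}-v_t)_+-5\varepsilon$ whenever stratum $j$ has an arm.

Either the best arm's bin is in the segment, or the segment has rate at least $\lambda$. In the second case, whp some arm falls in the segment, and its bin has at least as high a value. In both cases $\max_js_{E_j}\ge r_t^*-2\varepsilon$. Sum over the strata. ∎

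Since the price clears the market, $\sum_j\bar G_{t,j}=\mathbb E_tr(x_t)-v_t$. Lemmas 4 and 5 now give regret $\tilde O(R)$.

### C.3 Audit

Fix an epoch and condition on the history before it. Expectations below refer to a fresh round, including its price and items. The *defect* of the current rule is
$$Q=\mathbb E[r^*-r(\pi)]+\mathbb E|v-r^*|.$$
For an item, and for a set $B$ of items, define
$$\operatorname{ex}(g)=\Big(|g-r|-\frac{(v-r)_+}{99}-\gamma\Big)_+,\qquad \operatorname{err}_B(g)=\mathbb E\sum_{\text{items in }B}\operatorname{ex}(g).$$

Fix $\theta^\dagger\in\Theta_J$ that is $J$-close to $\theta_*$. Let $g_c^*\in\mathcal G_c$ use $\theta^\dagger$ and an $h$-approximation of $f$. A shift moves an index by at most $12\Delta$. Hence, whp, $|g_c^*-r|\le2h$ on every item of a round, where $c$ is the cell of its anchor.

**Lemma 6 (Fit).** Suppose there are $\tilde O(1/\varepsilon)$ groups and the load is $\tilde O(1)$. Then, whp, each final $\mathcal V_B$ contains $g_c^*$, and all its members satisfy
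$$\operatorname{err}_B(g)\le A_0\gamma k/(H\omega_B)$$
for a deterministic $A_0=\tilde O(1)$. The conditional expected regret of the call is $\tilde O(nQ+R)$.

*Proof.* Each arm contributes weight at most $2$. By Chernoff's bound, a round's weight exceeds $2L+2\lambda$ with probability at most $\zeta$. In all other rounds the query probabilities sum to at most $\varepsilon/\rho\le1$.

Call a round exceptional if it exceeds this weight or has an item with $|g_c^*-r|>2h$. Whp no such round occurs. We set $Z=0$ in exceptional rounds for the analysis, and their contribution to expectations is negligible.

*One stage.* Note that $2h\le\tau$. Whenever its indicator is nonzero, $Z(g_c^*,g')$ is at most $-\tau\pm\eta_t$. Thus $\exp(\tau\sum Z(g_c^*,g'))$ is a supermartingale. A union bound over $g'$ shows that $g_c^*$ survives whp.

For another model $g$, put $\chi=|g-g_c^*|\mathbf 1\{|g-g_c^*|\ge4\tau\}$. Whenever $\chi>0$, we have $Z(g,g_c^*)\ge\chi/4\pm\eta_t$. Given the queried item,
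$$\mathbb Ee^{-\tau Z(g,g_c^*)}\le e^{-\tau\chi/8}\le1-\tau\chi/16.$$
Let $m(g)$ be the expected sum of $\chi$ over the alive items of $B$, counting exceptional rounds as zero. Averaging over the query shows that
$$\exp\Big(-\tau\sum Z(g,g_c^*)+nq_Bm(g)/8000\Big)$$
has expectation at most $1$. So, whp, every survivor has $m(g)\le16000D/(nq_B)$.

Put $\operatorname{ex}_\rho(g)=(|g-r|-\rho/100)_+$. Outside exceptional rounds this is at most $\chi$. Every survivor therefore satisfies
$$\mathbb E\sum_{\text{alive items in }B}\operatorname{ex}_\rho(g)=\tilde O\big(k/(nq_B)\big).\tag{4}$$

*Accuracy.* If an item is alive in the last stage, then $\operatorname{ex}(g)\le\operatorname{ex}_\gamma(g)$. Otherwise, let $\rho$ be the last stage in which it is alive. Then
$$\rho<v-\hat g_{B,\rho}\le v-r+\rho/100+\operatorname{ex}_\rho(\hat g_{B,\rho}).$$
It follows that $\operatorname{ex}(g)\le\operatorname{ex}_\rho(g)+\operatorname{ex}_\rho(\hat g_{B,\rho})$. Sum (4) over the stages and use $n\varepsilon\ge H/\gamma$.

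*Regret.* A query costs at most $|r^*-v|+(v-r)_+$. In the first stage, $(v-r)_+\le2$. In a later stage, alive items satisfy $(v-r)_+\le3\rho+\operatorname{ex}_{2\rho}(\hat g_{B,2\rho})$. By (4), a stage costs at most
$$nQ+3n\sum_Bq_Bu(B)+\sum_B\tilde O(k/\rho)\le nQ+3n\varepsilon+\tilde O(k/\varepsilon^2).$$
Finally, $n\varepsilon=O(R)$, and $k/\varepsilon^2\le R$ by (2). ∎

**Lemma 7 (The audit generalizes).** Whp, Step 1 succeeds and there is a function $g^\circ$ on items with these properties:

- On unit $(i,c)$, it is a member of $\mathcal G_c$ whose parameter is $i$-close to $\phi_i$.
- Its errors satisfy $\sum_{i,c}\operatorname{err}_{i,c}(g^\circ)=\tilde O(\gamma)$.

*Proof.* By Lemma 3(a) and (2), the expected number of items of level $i\ge1$ is $O(Kd^2w_i^2)=O(H/(4^ik))$. Also $\mathbb E\omega_{i,c}=\tilde O(4^ik/H)$. The load is therefore $\tilde O(1)$, and Lemma 6 applies. Any member of $\Theta_i$ that is $i$-close to $\theta^\dagger$ is a valid choice of $\phi_i$.

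Fix $i\ge1$. For $\phi\in\Theta_i$, let $\ell_c(\phi)$ be the least error on unit $(i,c)$ among models whose parameter is $i$-close to $\phi$. Ignore any $\phi$ with no such model. These numbers do not depend on the variables $U_{i,c}$. By Lemma 6, the chosen $\phi=\phi_i$ satisfies
$$\ell_c(\phi)\le A_0\gamma\max\{k/H,\ 4^{-i}U_{i,c}\}\quad\text{for all }c.\tag{5}$$

For fixed $\phi$, put $t_c=4^i\ell_c(\phi)/(A_0\gamma)$ if $\ell_c(\phi)>A_0\gamma k/H$, and $t_c=0$ otherwise. Event (5) requires $U_{i,c}\ge t_c$ for every $c$. Its probability is at most $2\exp(-\sum_ct_c)$, where the factor $2$ accounts for the redrawing.

A union bound over $\Theta_i$ now gives, whp,
$$\sum_c\ell_c(\phi_i)\le A_0\gamma\Big(\frac{\log|\Theta_i|+\lambda}{4^i}+\frac{4W}\Delta\cdot\frac kH\Big)=\tilde O(\gamma),$$
by Lemma 2 and (2). Use the minimizing models on these units, and $g_c^*$ at level $0$. ∎

**Lemma 8 (An admissible set suffices).** There is an admissible $A^\circ$ such that, whp in a fresh round, some item of $A^\circ$ has $g^\circ$-value at least that of the best arm's plain item, minus $3h$.

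*Proof.* Consider a block $B$ with labels $(i,c,b)$, on which $g^\circ=F(\theta^\top\cdot)$. Let $F$ attain its maximum $F_B$ on $[(b-1)w_i,(b+2)w_i]$ at $z_B$. Except for anchors of mass at most $2\zeta$, the index $\theta^\top x'$ lies in this interval. So, whp, the plain items of the piece have value at most $F_B$.

Given such an anchor, the shifted index is within $3h$ of $z_B$ with probability at least $h/(12w_i)$. For $i<J$ this follows from Lemma 3(c). For $i=J$ it holds surely. Each arm therefore yields a shifted item of $B$ with value at least $F_B-3h$ with probability at least $\nu_B/K-2\zeta$. For a single arm, these events are disjoint across blocks.

Order the blocks by decreasing $F_B$. Let $A^\circ$ be the shortest initial segment with $\sum\nu_B\ge\lambda$, or all blocks if there is none. It is admissible.

If the best arm's plain item lies in $A^\circ$, we are done. Otherwise, either its block comes after $A^\circ$, or the item was removed by its mark, in which case its block has $\nu_B=\lambda$. In both cases $\sum_{B\subset A^\circ}\nu_B\ge\lambda$, and every $F_B$ in $A^\circ$ is at least that item's value. Whp, one of the $K$ arms then yields a suitable shifted item. ∎

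**Lemma 9 (Progress).** Whp, the new rule has defect $Q'\le Q/4+\tilde O(\gamma)$.

*Proof.* Level $i$ has $\tilde O(1/w_i)$ blocks, each with $u(B)=\tilde O(\nu_Bw_i/h)$. The load in Step 2 is thus $\tilde O(1)$. Lemma 6 and (2) give $\operatorname{err}_B(\hat g)=\tilde O(\gamma(h+\nu_B))$. There are $\tilde O(1/h)$ blocks, so $\hat g$ has total error $\tilde O(\gamma)$ on every admissible set.

In a fresh round, put
$$\xi=\frac{|v-r^*|}{99}+\gamma+\sum_{\text{all items}}\operatorname{ex}(g^\circ)+\sum_{\text{items in }A\cup A^\circ}\operatorname{ex}(\hat g).$$
Then $\mathbb E\xi\le Q/99+\tilde O(\gamma)$. Moreover,
$$|g-r|\le(r^*-r)/99+\xi\tag{6}$$
holds for $g=g^\circ$ on all items, and for $g=\hat g$ on $A\cup A^\circ$.

The item from Lemma 8 has $g^\circ\ge r^*-2\xi$. By (6), it has $r^*-r\le3.1\xi$, and hence $\hat g\ge r^*-5\xi$. By the choice of $A$, the new price satisfies $\mathbb E(r^*-v')\le5\mathbb E\xi$, up to a negligible term.

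Inequality (6) also gives
$$v'\le r^*-\tfrac{98}{99}\big(r^*-r(\pi')\big)+\xi.$$
This remains true when $A$ has no item, since then $v'=-1$. Up to negligible terms, we obtain $\mathbb E[r^*-r(\pi')]\le7\mathbb E\xi$ and
$$\mathbb E|v'-r^*|=2\mathbb E(v'-r^*)_++\mathbb E(r^*-v')\le7\mathbb E\xi.$$
Since $14/99<1/4$, the lemma follows. ∎

Initially $Q\le3$, and $\gamma$ halves in each epoch. Lemma 9 gives $Q=\tilde O(\gamma)$ throughout. By Lemma 6, each of the $O(\log T)$ epochs costs $\tilde O(R)$. The final rule costs $\tilde O(T\varepsilon)=\tilde O(R)$. This proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

We keep $R,\varepsilon,\Delta$; other symbols are local to this appendix. Put $\Lambda=\log(TK)$. By the choice of $C$, we may assume that $\Lambda$ is large and that $T$ exceeds each fixed power of $\Lambda$ used below. Terms $o(1)$ tend to zero uniformly as $\Lambda\to\infty$.

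### D.1 The Bound $T^{2/3}$ for Every $K$

This is a variant of the bump constructions in [8, 14]. Take $\mathcal D=N(0,I_d)$ and $\theta_*=e_1$. Let $z_K=\sqrt{1+2\log K}$ and $I=[z_K,z_K+1/z_K]$. The Gaussian density on $I$ lies between $c/K$ and $1/(4K)$ for an absolute $c>0$.

Place $N=\lfloor1/(z_Kh)\rfloor$ bins of length $h=T^{-1/3}$ in $I$. Let $f$ rise smoothly from $0$ to $1/2$ on $[-1,0]$ and be constant on either side. Add to each bin a rescaled copy of a fixed smooth bump, with height $h$ on its middle third and an independent random sign. The ramp contributes at least $0.12$ to $\mu^*$. By integration by parts, the bumps change this by at most $h$.

The expected number of arms ever offered in one bin is at most $Th/4$. Flipping its sign thus changes the law of the history by at most $2h^2\cdot Th/4=1/2$ in KL divergence, and by at most $1/2$ in total variation.

Consider the event that exactly one arm of round $t$ lies in $I$, that it lies in the middle third of bin $i$, and that another arm lies in $[0,1]$. This event has probability $\Omega(h)$ and is independent of the past. On it, a wrong decision about the arm in bin $i$ costs at least $h$. Averaged over the signs, the decision is wrong with probability at least $1/4$.

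These events are disjoint in $i$. The expected regret is therefore $\Omega(TNh^2)=\Omega(T^{2/3}/z_K)$.

We may now assume $R\ge\Lambda^2T^{2/3}$, which implies $d\ge\Lambda^3$.

### D.2 The Hard Instance

**Parameters.** Put $k_0=\Delta^2/\varepsilon^2$ and
$$h=\varepsilon/\Lambda^5,\qquad \beta=\Lambda h,\qquad k=\max\{\lceil\Lambda^2\rceil,\lfloor\min(k_0,d)/3\rfloor\},\qquad k'=\lceil20\Lambda\rceil.$$

*Case A: $K\le T/d^4$.* Here $k_0\ge d$. The number $K_0=R^2/(dT)$ satisfies $T^{2/9}\le K_0\le\min\{K,1/\varepsilon\}$. Set
$$w=\Lambda^2/K_0,\qquad m=\lfloor1/(20w)\rfloor,\qquad \beta'=0,\qquad z_l=10wl.$$

*Case B: $K>T/d^4$.* Here $1\le k_0\le d$ and $T^{2/9}\le\varepsilon^2T/k_0\le Kd^2\Delta^2$. Set
$$w=\Delta/\Lambda^2,\qquad m=\lfloor\varepsilon^2T/(k_0\Lambda^8)\rfloor,\qquad \beta'=z_l=12w.$$

In both cases,
$$k,k'\le d/3,\quad w\ge\Lambda\beta,\quad \Lambda\le m\le T,\quad h^2T/m\le k/\Lambda,\quad \max\{\beta\sqrt k,\beta'\sqrt{k'}\}\le\Delta/\Lambda.\tag{7}$$

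Choose $c_1,\dots,c_m\in\{\pm1\}^{k'}$ with $|c_i^\top c_j|\le k'/2$ for $i\ne j$. Random vectors work by Hoeffding's inequality.

**Context distribution.** An arm has a latent vector $V=(U,\xi,\chi)\in\mathbb R\times\mathbb R^k\times\mathbb R^{k'}$. It is drawn from the following Gaussian mixture, in which all signs are uniform.

| Type | Probability | $U$ | $\xi$ | $\chi$ |
|---|---|---|---|---|
| Live, Case A | $1/2$ | $N(u,\Lambda^{-2})$, $u$ uniform on $[-1,1]$ | $N(0,I)$ | $N(0,(k'/d)^2I)$ |
| Live, Case B | $(dw/\Lambda)^2$ | $N(0,(w/\Lambda)^2)$ | $N(0,I)$ | $N(\pm c_j,(k'/d)^2I)$, $j$ uniform |
| Signal | the remainder | $N(\pm4,\Lambda^{-2})$ | $N(0,(k/d)^2I)$ | $N(0,(k'/d)^2I)$ |

Assign disjoint blocks of coordinates of $\mathbb R^d$ to the latent coordinates. Their sizes are $\lfloor d/3\rfloor$ for $U$, $\lfloor d/(3k)\rfloor$ for each $\xi_i$, and $\lfloor d/(3k')\rfloor$ for each $\chi_i$. To form $X$, repeat each latent coordinate on its block. Then add an independent standard Gaussian on the orthogonal complement of the block indicators. The block averages of $X$ equal $V$.

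The density of $X$ is smooth and positive, and its coordinates are symmetric and $O(1)$-sub-Gaussian. On a block of size $b$, we have $\mathbb ES_j^2\le1+\mathcal I/b^2$, where $\mathcal I$ is the second moment of the corresponding coordinate of the score of $V$. By convexity of Fisher information, $\mathcal I$ is at most the mixture average of that coordinate's inverse variance. The table gives $\mathcal I=O(b^2)$ in each case. Unassigned coordinates are standard Gaussian. Thus Assumption 2 holds with absolute constants.

**The oscillation.** Fix a smooth cutoff $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $s=\lceil\Lambda\rceil$ and
$$\psi(z)=h\cos(\pi z/h)\varphi(z/w),\qquad g(z)=2^{-s}\sum_{i=0}^s(-1)^i\binom si\psi(z-ih).$$
Then $|g|\le h$ and $|g'|=O(1)$. Since $sh\le w$, the function $g$ vanishes outside $(-4w,4w)$ and equals $h\cos(\pi z/h)$ on $[-w,w]$.

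Let $\phi_\varsigma$ be the $N(0,\varsigma^2)$ density. The Hermite identity $\mathbb E\,\mathrm{He}_s^2=s!$ gives $\|\phi_\varsigma^{(s)}\|_1\le\sqrt{s!}/\varsigma^s$. Moving the finite difference onto $\phi_\varsigma$, we obtain
$$\|g*\phi_\varsigma\|_\infty\le\big(h\sqrt s/(2\varsigma)\big)^s\le e^{-3\Lambda}\qquad\text{for }\varsigma\ge\beta/2.\tag{8}$$

**Hypotheses.** Fix a smooth, compactly supported $F_0$ that vanishes on $[-2,2]$ and equals $-\frac12+\frac14(z\mp4)$ when $|z\mp4|\le1$. For $(l,\omega)\in[m]\times\{\pm1\}^k$, the mean reward is
$$F_0(z)+g(z-z_l),\qquad z=U+\frac{\beta\,\omega^\top\xi}{\sqrt k}+\frac{\beta'c_l^\top\chi}{k'}.$$
The index $z$ is linear in $X$. Its coefficient vector has $\ell_1$ norm $1+\beta\sqrt k+\beta'\in[1,2]$, which we absorb into the link.

A live arm has *class* $j$ if $|U-z_j|<5w$ in Case A, or if its mixture center is $+c_j$ in Case B. The classes are disjoint, and each has probability at most $1/m$. For an arm of class $l$, write
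$$z-z_l=o+\beta\omega^\top\xi/\sqrt k.$$
The offset $o$ does not involve $\omega$ and is independent of $\xi$.

Put $\Xi=(\omega,c_l/\sqrt{k'})$ and $a=\frac14(\beta\xi/\sqrt k,\ \beta'\chi/\sqrt{k'})$. By (7) and Gaussian tails, an arm's mean reward has the following form, except with probability $e^{-\Omega(\Lambda^2)}$:
$$\begin{cases}-\frac12+\frac14(U\mp4)+a^\top\Xi,&\text{for a signal arm},\\ g(o+\beta\omega^\top\xi/\sqrt k),&\text{for a live arm of class }l,\\ 0,&\text{for any other live arm.}\end{cases}\tag{9}$$
With the same exception, the derivative in $z$ is $1/4$ on signal arms and zero on live arms outside class $l$. Hence $\mu^*\ge1/8-o(1)$, and Assumption 3 holds.

### D.3 The Availability Event

**Lemma 10.** For each $(l,\omega)$, the following hold together with probability $1-o(1)$.

(i) Formula (9) is exact for all offered arms, and all signal arms have mean at most $-1/4$.

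(ii) Every round offers an arm of mean at least $h/2$.

(iii) Every set of at most $\lceil R\rceil$ offered signal arms satisfies $\sum aa^\top\preceq I/100$.

*Proof.* Part (i) is a union bound.

For (ii), an arm has class $l$ and $|o|\le w/2$ with probability $\Omega(\Lambda^2/K)$ in both cases. Since $\beta/h=\Lambda$ and $w/\beta\ge\Lambda$, such an arm has mean at least $h/2$ with probability $1/3-o(1)$. A round therefore fails with probability $e^{-\Omega(\Lambda^2)}$.

For (iii), the vector $a$ of a signal arm has independent centered Gaussian coordinates. By (7), their standard deviations are at most $1/(\Lambda\sqrt R)$. An $n\times q$ standard Gaussian matrix has norm above $\sqrt n+\sqrt q+t$ with probability at most $e^{-t^2/2}$ [7]. Here $q=k+k'\le R$. A union bound over subsets of the $TK$ arms gives $\|\sum aa^\top\|=O(R\Lambda)/(\Lambda^2R)=o(1)$. ∎

By (i), we may analyze the model in which (9) is exact. We include the mixture labels of the arms in the history.

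### D.4 Simulating the Signal Arms

Stop the policy just before a signal pull that would violate $\sum aa^\top\preceq I/100$, where the sum is over its signal pulls.

Draw $Y=\Xi+9G$ at the start, with $G$ standard Gaussian. In each signal observation, replace $a^\top\Xi+\eta$ by $a^\top Y+\nu$. Generate the variables $\nu$ successively from the conditional laws of $N(0,I-81AA^\top)$, where the rows of $A$ are the vectors $a$ pulled so far. These covariance matrices are positive definite, and each is a leading submatrix of the next.

For any fixed sequence of pulls, integrating out $G$ gives signal observations with the original means and identity covariance. The other factors in the density of the history do not involve $G$. The law of the stopped history is therefore unchanged.

We now add $Y$ to the history. Given this history, the law of the next signal observation does not depend on $(l,\omega)$.

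### D.5 KL Computation

Take $\omega$ uniform, and define three laws of the history.

- $P_l$ is the law under hypothesis $l$.
- $P_l'$ is obtained from $P_l$ by replacing $g$ with zero.
- $P_0$ is obtained from $P_l'$ by centering the last $k'$ coordinates of $Y$ at zero.

The law $P_0$ does not depend on $l$. Pinsker's inequality gives $\mathrm{TV}(P_l',P_0)\le1/18$.

Let $N_l$ count the pulls of class $l$, and put $n_1=\lceil10T/m\rceil$. Since $\sum_lN_l\le T$, some $l$ has $P_0(N_l\ge n_1)\le1/10$. Fix this $l$, and also stop after the $n_1$-th pull of class $l$. By (7), $n_1h^2\le20k/\Lambda$.

**Lemma 11.** For the stopped histories, $\mathrm{KL}(P_l\|P_l')=o(1)$.

*Proof.* Let $\omega'$ be a sample from the $P_l$-posterior of $\omega$, given the stopped history before round $t$. We first show that $\omega'$ is rarely aligned with $\omega$.

Consider the reference law with $g=0$ and with the first $k$ coordinates of $Y$ centered at zero. Under it, the history is independent of $\omega$. Hence $|\omega^\top\omega'|>k/2$ has probability at most $2e^{-k/8}$ under that law.

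For each $\omega$, the Gaussian likelihood ratio of the true law to the reference law has second moment at most $\exp(k/81+n_1h^2)\le e^{k/16}$. Cauchy–Schwarz gives
$$P_l(|\omega^\top\omega'|>k/2)\le2e^{-k/32}.$$

Let $r_\omega$ be the reward in (9) on class $l$, extended by zero to other arms. Let $\bar r_t$ be its posterior mean. Suppose $|\omega^\top\omega'|\le k/2$. Given $o$ and $\omega^\top\xi$, the variable $\beta\omega'^\top\xi/\sqrt k$ is then Gaussian with standard deviation at least $\beta/2$. So (8) gives, for a fresh arm $X$,
$$\mathbb E\,\bar r_t(X)^2=\mathbb E[r_\omega(X)r_{\omega'}(X)]\le e^{-3\Lambda}+2e^{-k/32}.$$

Only pulls of class $l$ contribute to the KL divergence. At such a pull, the predictive law is a mixture of laws $N(r,1)$ with $|r|\le h$. For independent posterior draws $r,r'$, its chi-squared divergence from $N(0,1)$ is
$$\mathbb Ee^{rr'}-1\le\bar r_t(x_t)^2+h^4.$$
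Bound $\bar r_t(x_t)^2$ by its sum over the $K$ fresh arms. The chain rule gives
$$\mathrm{KL}(P_l\|P_l')\le TK\big(e^{-3\Lambda}+2e^{-k/32}\big)+n_1h^4.$$
This is $o(1)$, because $k\ge\Lambda^2$ and $kh^2\le1$. ∎

It follows that $P_l(N_l\ge n_1)\le1/10+1/18+o(1)$. With probability at least $1/2$, the event of Lemma 10 holds and $N_l<n_1$. Two cases remain on this event.

- If the run was stopped before a signal pull, then by (iii) the policy pulled at least $R$ signal arms. Its regret is at least $R/4$.
- Otherwise the run lasted $T$ rounds, and at least $T/2$ pulls were outside class $l$. Each of them has regret at least $h/2$.

In both cases $R_T\ge hT/4=R/(4\Lambda^5)$. Averaging over $\omega$, some instance has
$$\mathbb ER_T\ge\frac{R}{8\Lambda^5}.$$
Together with Section D.1, this proves Theorem 2. ∎
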